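# Approximation Schemes for Robust Non-negative Matrix and Tensor Factorization of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Cauchy non-negative matrix factorization (NMF) and other robust factorization models are fitted by local methods, which do not control the gap to the global optimum. We determine the entrywise losses for which this gap can be made small in polynomial time. Call an even monotone loss $g$ with $g(0)=0$ *regular* if, for every $\theta>0$, it satisfies $g(a+b)\le(1+\theta)g(a)+C_\theta g(b)$. For every regular loss we give a deterministic polynomial-time approximation scheme for fitting any multilinear model of fixed order and rank to a fully observed array. Each factor row ranges over an arbitrary subset of an integer grid of polynomial size. For every other even monotone loss with $g(0)=0$, this constrained problem has no such scheme unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

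For fixed rank and polynomially bounded data, we deduce $(1+\varepsilon)$-approximations, up to an inverse polynomial additive term, for non-negative and signed tensor decomposition under the Huber loss and every $L_p$ loss with $0<p<\infty$. We prove the same guarantee for Truncated CauchyNMF with a fixed truncation parameter and no bound on the factors.

## 1 Introduction

Non-negative matrix factorization [2] represents each sample as an additive combination of a few parts. Its least squares objective is easily dominated by corrupted entries, so robust variants use the $L_1$, Huber, hypersurface or correntropy loss instead. Guan *et al.* [1] proposed Truncated CauchyNMF, whose loss becomes constant beyond a threshold, and optimized it by half-quadratic programming. Their excess risk bound concerns a global minimizer. They point out that such a minimizer is hard to obtain, and they ask how far a local minimizer is from it.

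Exact minimization is out of reach even at small rank. Least squares NMF is strongly NP-hard at rank two [4], and $L_1$-NMF is NP-hard at rank one [5]. One therefore asks for a polynomial-time approximation scheme (PTAS) at every fixed rank. For unconstrained matrices, Ban *et al.* [6] gave one for the $L_p$ loss with $0<p<2$, Cohen-Addad *et al.* [7] for $p=0$, and Anderson *et al.* [8] for even $p>2$. These losses are all homogeneous, and the schemes cover neither non-negativity nor tensors. For general losses [9], and for tensors under the $L_1$ loss [10], the known approximation factors grow with the rank.

The difficulty with a loss such as the Truncated Cauchy loss is that it behaves differently at different magnitudes. A factor with $n$ rows can have about $\log n$ relevant scales. Guessing a few rows at each scale costs about $\log^2n$ bits, which gives only quasi-polynomial time. We show that the scales form a nested chain that can be described, together with all the guessed rows, by a logarithmic number of bits in total. The argument uses only multilinearity, so it applies to tensors of every order and to constrained or symmetric factors.

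We make three contributions.

1. We give a PTAS for all multilinear models of fixed order and rank on a polynomial-size grid, with arbitrary row constraints and any regular loss. Schemes for real tensor decompositions follow.
2. We give a scheme for the objective of [1] with unbounded real factors, for fixed rank and truncation and polynomially bounded data and scale.
3. We prove that regularity is necessary for the constrained problem, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Section 2 states the results and Section 3 describes the algorithms. Section 4 discusses earlier work, Section 5 checks the standard losses, and Section 6 concludes. The proofs are in the supplementary material at the end.

## 2 Robust Matrix and Tensor Factorization

A *loss* is an even function $g:\mathbb R\to[0,\infty)$ that is non-decreasing on $[0,\infty)$ and has $g(0)=0$. It is *regular* if for every $\theta>0$ there is $C_\theta$ such that

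$$g(a+b)\le(1+\theta)g(a)+C_\theta\, g(b)\qquad\text{for all }a,b. \tag{1}$$

It suffices to check $a,b\ge0$. The rescaled loss $g(\cdot/\gamma)$ has the same constants. Up to a factor $1/2$, Truncated CauchyNMF [1] is the problem

$$\inf_{W\in\mathbb R_+^{m\times r},\,H\in\mathbb R_+^{r\times n}}\ \sum_{ij}g_\sigma\Big(\frac{(V-WH)_{ij}}{\gamma}\Big),\qquad g_\sigma(x)=\ln(1+\min\{x^2,\sigma\}). \tag{2}$$

We study it within a larger family. Let $n,N,q\ge2$. A *multilinear model* of order $q$ and rank $r$ consists of non-empty sets $X_1,\dots,X_n\subseteq\{-N,\dots,N\}^r$ and a $q$-linear form $P$ on $\mathbb R^r$ with integer coefficients in $[-N,N]$. For $\mathbf i\in[n]^q$ write $x_{\mathbf i}=(x_{i_1},\dots,x_{i_q})$. Given any real array $V$ indexed by $[n]^q$ and any $\gamma>0$, the problem is

$$\min_{x_i\in X_i}\ F(x)=\sum_{\mathbf i\in[n]^q}g\Big(\frac{V_{\mathbf i}-P(x_{\mathbf i})}{\gamma}\Big). \tag{3}$$

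As written, all modes share their variables, as in symmetric NMF. To give each mode its own factor, place the rows of the $a$-th factor in the $a$-th block of $\mathbb R^{qr}$ and let $P$ read only block $a$ of argument $a$. Tuples of the wrong types then have $P=0$, and we set $V=0$ there. Non-negative, binary, sparse and cluster-indicator factors are particular choices of the $X_i$. Integer polynomial models of fixed degree, such as squared distances, become multilinear when $x_i$ is replaced by its vector of monomials.

We write OPT for the optimal value of the problem at hand. In Theorems 1 and 4, an algorithm is a Turing machine that receives $P$ and the $X_i$. It may ask for the sign of any integer linear combination of the entry costs $g((V_{\mathbf i}-t)/\gamma)$, where $t$ is an attainable value of $P(x_{\mathbf i})$. In Theorems 2 and 3, real arithmetic, evaluations of the loss and singular value decompositions are taken to be exact.

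### 2.1 Approximation Ability

**Theorem 1.** *Fix $q$, $r$, $\varepsilon>0$ and a regular loss $g$. A deterministic algorithm finds a feasible point of (3) with $F(x)\le(1+\varepsilon)\mathrm{OPT}$ in time $(nN)^{O(1)}$. If $g(\lambda x)\le\lambda^pg(x)$ for all $\lambda\ge1$, then for fixed $p$ and $q$ the exponent is polynomial in $r$ and $1/\varepsilon$.*

The next theorem treats real factors. A CP decomposition is a sum of rank-one tensors.

**Theorem 2.** *Fix $q$, $r$, $\varepsilon>0$ and a regular loss with $g(x)=O(|x|^\beta)$ as $x\to0$ for some $\beta>0$. Let $V$ be a tensor of order $q$ with $M$ entries in $[-\alpha,\alpha]$, where $\alpha\ge2$, and let $\eta\in(0,1)$. In time $(M\alpha/\eta)^{O(1)}$ one can find a CP decomposition $L$ with $r$ terms such that*

$$\sum_{\mathbf i}g(V_{\mathbf i}-L_{\mathbf i})\le(1+\varepsilon)\mathrm{OPT}+\eta$$

*in each of the following classes, where OPT is the infimum over that class:*

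- *(a) factors with entries in $[0,\alpha]$, or in $[-\alpha,\alpha]$;*
- *(b) arbitrary non-negative factors, if also $g(x)=\Omega(|x|^{\beta'})$ at infinity for some $\beta'>0$;*
- *(c) arbitrary real factors, under the assumption in (b).*

The Truncated Cauchy loss is bounded, so a good solution of (2) may have enormous entries, and part (b) does not apply. For matrices we remove the bound by a separate argument.

**Theorem 3.** *Fix $r$, $\sigma>0$ and $\varepsilon>0$. Let $\alpha\ge2$, $V\in[0,\alpha]^{m\times n}$, $\gamma\in[1/\alpha,\alpha]$ and $\eta\in(0,1)$. A deterministic algorithm finds $W,H\ge0$ with objective (2) at most $(1+\varepsilon)\mathrm{OPT}+\eta$ in time $(mn\alpha/\eta)^{O(1)}$. If $V$ has integer entries and no exact non-negative factorization of inner dimension $r$, it achieves $(1+\varepsilon)\mathrm{OPT}$ in time $(mn\alpha)^{O(1)}$.*

***Remark 1.*** Exact factorizations of fixed rank are found in polynomial time by Arora *et al.* [3]. Together with that algorithm, Theorem 3 gives a PTAS for polynomially bounded integer data, which is the input model of [6].

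***Remark 2.*** No separability, incoherence or noise model is assumed. Theorem 3 thus lets one estimate, in objective value, how far any local minimizer of (2) is from the global optimum. It makes no claim about the distance between the factors.

### 2.2 Hardness Analysis

**Theorem 4.** *Let $g$ be a loss that is not regular. There is $\varepsilon>0$ such that (3) has no polynomial-time $(1+\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds already for approximating a real matrix by $WH$, where the rows of $W$ and the columns of $H$ lie in $\{(1,0),(0,1)\}$.*

Theorems 1 and 4 form a zero-one law. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a loss admits a PTAS for (3) at every fixed order and rank exactly when it satisfies (1).

## 3 Multiscale Descent Algorithm for Robust Factorization

We absorb $\gamma$ into $g$. The letter $C$ denotes constants that depend only on $q$, $r$ and the constants in (1). Regularity gives $g(a+b)\le C(g(a)+g(b))$ and $g(\lambda x)\le(2\lambda)^Cg(x)$ for $\lambda\ge1$.

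### 3.1 Global Descent

The algorithm repeats one step. From a feasible point $x^0$ of cost $F_0$, the step computes a feasible $x$ with

$$F(x)\le\min\{F_0,\ \mathrm{OPT}+\varepsilon F_0\}. \tag{4}$$

We first center the problem at $x^0$. Put $R_{\mathbf i}=V_{\mathbf i}-P(x^0_{\mathbf i})$, $d=2r$ and $Z_i=\{(x,x_i^0):x\in X_i\}$. Define a $q$-linear form on $\mathbb R^d$ by

$$\Phi\big((x_1,x_1'),\dots,(x_q,x_q')\big)=P(x_1,\dots,x_q)-P(x_1',\dots,x_q').$$

The objective becomes $F(z)=\sum_{\mathbf i}g(R_{\mathbf i}-\Phi(z_{\mathbf i}))$ with $z_i\in Z_i$. An optimum $z^*$ satisfies

$$\sum_{\mathbf i}g(\Phi(z^*_{\mathbf i}))\le C(F_0+\mathrm{OPT})\le CF_0. \tag{5}$$

Let $a_i$ be the sum of $g(R_{\mathbf i})$ over the tuples that contain $i$. Number the variables so that $a_1\ge\dots\ge a_n$, and put $K=\lfloor\log_2n\rfloor$.

A *ladder* is a chain of finite sets $B_0\supseteq\dots\supseteq B_K\ni0$ in $\mathbb R^d$. Extend it by $B_k=B_0$ for $k<0$ and $B_k=\{0\}$ for $k>K$. For $\mathbf k\in\mathbb Z^q$, let $|\mathbf k|=\sum_ak_a$ be the signed sum, and let $m_{\mathbf k}$ be the maximum of $|\Phi|$ on $B_{k_1}\times\dots\times B_{k_q}$. The ladder *fits* if:

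- **(L1)** every $z_i^*$ lies in $B_0$, and for each $k\ge0$ at most $C2^k$ indices have $z_i^*\notin B_k$;
- **(L2)** $\sum_{\mathbf k\ge0}2^{|\mathbf k|}g(m_{\mathbf k})\le CF_0$.

**Lemma 1.** *There is a fitting ladder $(S_k)$ whose sets consist of $0$ and some of the vectors $z_i^*$.*

A ladder sorts the variables without reference to $z^*$. The *level* $\ell(i)$ is the largest $k\le\log_2i$ with $Z_i\cap B_k\neq\emptyset$. Let $I_k$ be the set of variables of level $k$. For an integer $u\ge0$, put

$$D_i=Z_i\cap B_{\ell(i)-u},\qquad e_{\mathbf i}=g\big(m_{(\ell(i_1)-u,\dots,\ell(i_q)-u)}\big).$$

Call $z$ *admissible* if $z_i\in D_i$ for all $i$. In that case $g(\Phi(z_{\mathbf i}))\le e_{\mathbf i}$.

**Lemma 2.** *For a fitting ladder, $|I_k|\le C2^k$ and $E:=\sum_{\mathbf i}e_{\mathbf i}\le C2^{qu}F_0$. Some admissible $z'$ has $F(z')\le\mathrm{OPT}+C2^{-u}F_0$.*

Lemmas 1 and 2 hold for arbitrary finite sets $X_i$ of real vectors.

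### 3.2 Scale Enumeration

Put $\zeta=\frac12(4d^2N)^{-q}$ and $L=\log_2(d!\,(N/\zeta)^d)$. A *move* is a pair $(a,c)$ with $a\in[d]$, $c\in d^{-1}\mathbb Z^d$ and $\|c\|_\infty=|c_a|=2$. It replaces column $a$ of a $d\times d$ matrix $A$ by $Ac$, which doubles $|\det A|$.

A *code* is a word with at most $L$ moves and exactly $K+1$ separators. Start from $A=\zeta I$, execute the moves, and record the current matrix at the separators as $A_K,\dots,A_0$. Set $A_k=A_0$ for $k<0$ and $A_k=\zeta I$ for $k>K$. The code defines the ladder

$$B_k=\mathbb Z^d\cap\bigcup_{k'\ge k}A_{k'}[-4,4]^d .$$

The alphabet has constant size, so there are only $(nN)^C$ codes.

Fix an integer $v\ge0$. Form a *menu* $M_i\subseteq D_i$ by keeping one vector $z$ for each value of the coordinatewise floor $\lfloor A_{\ell(i)+v}^{-1}z\rfloor$.

**Lemma 3.** *Some code defines a fitting ladder whose menus satisfy*

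$$\prod_{k:\,I_k\ne\emptyset}\ \max_{i\in I_k}|M_i|\le(nN)^{C(u+v+1)}. \tag{6}$$

*For this code and any admissible $z'$, there is $\tilde z\in\prod_iM_i$ such that $F(\tilde z)\le(1+\theta)F(z')+CC_\theta2^{qu-v}F_0$ for all $\theta>0$.*

A single menu may be polynomially large. By (6), we can still guess a constant number of menu values at every level simultaneously.

### 3.3 Sampled Updates

**Lemma 4.** *Let $p$ be a probability distribution on a finite set of indices $t$. Let $R_t\in\mathbb R$, $y_t\in\mathbb R^d$ and $E'\ge0$. Let $D\subset\mathbb R^d$ be finite, with $g(\langle y_t,z\rangle)\le E'p_t$ for all $t$ and all $z\in D$. Put $f_t(z)=g(R_t-\langle y_t,z\rangle)-g(R_t)$. For $s\ge2$ independent samples $t_1,\dots,t_s$ from $p$,*

$$\mathbb E\max_{z\in D}\Big|\frac1s\sum_{j=1}^s\frac{f_{t_j}(z)}{p_{t_j}}-\sum_tf_t(z)\Big|\le2\theta\sum_tg(R_t)+CC_\theta E'\sqrt{\frac{\ln s}{s}}.$$

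Fix an integer $b$. Split each level with more than $b$ variables into $b$ *cells* whose sizes differ by at most one, and color them $1,\dots,b$. Split the other levels into uncolored singleton cells. A tuple is *proper* if no two of its positions carry the same color.

For a colored variable $i$, the proper tuples containing $i$ split into *blocks*. A block is a product with $\{i\}$ in one position and a cell in each other position.

A number $\xi\in[0,1)$ selects from every cell $J$ its member number $\lfloor\xi|J|\rfloor+1$. There are at most $n$ different selections, since there are fewer than $n$ breakpoints. A *seed* is an array $(\xi_{c,a,j})\in[0,1)^{b\times q\times s}$. For a variable of color $c$, the $j$-th sample of a block uses $\xi_{c,a,j}$ in position $a$. The *estimated cost* of the variable is the sum, over its blocks, of the block size times the mean cost of the $s$ sampled tuples.

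> **Algorithm 1: Multiscale descent step**
>
> **Input:** a feasible point $x^0$ and parameters $u,v,b,s$.
>
> 1. Center the problem at $x^0$ and sort the variables.
> 2. For each code, compute the levels, menus and cells. Skip the code if some $Z_i$ misses $B_0$ or if (6) fails.
> 3. For each of the at most $n^{bqs}$ different seeds, try every assignment of menu values to the selected variables.
> 4. For $c=1,\dots,b$, give each variable $i$ of color $c$ a value in $D_i$ of least estimated cost. In the estimate, use the computed values for colors below $c$ and the guessed values for the other variables. Uncolored variables keep their guesses.
> 5. Return the best of the resulting points and $x^0$.

### 3.4 Unbounded Factors

Without the bound $N$, codes can be too long to enumerate. For problem (2) we instead construct polynomially many candidates for each level, and we place the row and column levels on a line. Nearby levels are evaluated exactly. For distant levels, either there are so few entries that all can be charged as outliers, or the reconstruction changes so little that a half-quadratic upper bound is accurate. The quadratic interactions have short summaries, so dynamic programming can combine the candidates. Supplement F gives the details.

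## 4 Related Work

### 4.1 Provable NMF

Arora *et al.* [3] solved exact NMF at fixed rank. If some factorization has Frobenius error $\delta\|V\|_F$, they find one with error $O(\delta^{1/2}r^{1/4})\|V\|_F$. Bhaskara *et al.* [12] gave additive and multiplicative guarantees for projective NMF with an orthonormal basis. Both works use least squares.

### 4.2 Entrywise Low-Rank Approximation

The closest results are the matrix schemes [6], [7], [8] and the schemes for binary factors [6], [11]. Searching near a coarse solution, in order to turn additive error into relative error, is also the strategy of [8]. Our division of pairs of levels into three kinds in Section 3.4 follows the clean, half-clean and dirty blocks of [7], where the number of layers is bounded by the rank. The scheme of [7] treats $L_0$ over all real factors in time polynomial in the bit length, and our results do not contain it.

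### 4.3 General Losses and Tensors

Song *et al.* [9] proved a zero-one law for column subset selection, based on approximate monotonicity and an approximate triangle inequality. Their algorithm uses $O(r\log n)$ columns. In [10] they obtained $(1+\varepsilon)$-approximations for signed tensors in the Frobenius norm, and factors polynomial in the rank for $L_1$. To our knowledge, Theorem 2 gives the first $(1+\varepsilon)$-approximation for real CP decomposition of order at least three under a robust loss.

### 4.4 Sampling and Spanners

Guessing the values of a sample comes from algorithms for dense constraint satisfaction [13], [15], and updating one part at a time comes from [14]. Barycentric spanners and determinant-increasing exchanges are taken from [16]. Peeling was used to bound sensitivities in [17], and scale-dependent sampling weights for general losses appear in [21]. The main new steps here are the relocation in Lemma 2, the short codes and the product bound in Lemma 3, and the dynamic program for unbounded factors.

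## 5 Verification for Standard Losses

Suppose $g(\lambda x)\le\lambda^pg(x)$ for all $\lambda\ge1$, with $p>0$. Choose $t$ with $(1+t)^p=1+\theta$, and let $a,b\ge0$. If $b\le ta$, then $g(a+b)\le(1+\theta)g(a)$. Otherwise $g(a+b)\le(1+1/t)^pg(b)$. Thus $g$ is regular, with $C_\theta$ polynomial in $1/\theta$.

This covers $|x|^p$ for every $p>0$. It also covers every loss $\phi(x^2)$ with $\phi$ concave, which is the class used in multiplicative half-quadratic programming. In particular, the $L_0$, Huber, hypersurface, Welsch (correntropy), Tukey, Cauchy and Truncated Cauchy losses are regular. The $L_{2,1}$ and capped norm models compared in [1] are not entrywise and are not covered.

The losses $e^{|x|}-1$ and $\max\{|x|-1,0\}$ are not regular. Neither is $x^2+\mathbf 1_{|x|>1}$, as $a=1$ and $b\to0$ show. This last loss is within a factor of two of least squares. The boundary for approximation schemes therefore differs from the boundary for column subset selection in [9].

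## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, inequality (1) decides whether constrained factorization of fixed order and rank on a polynomial-size grid has a PTAS. For fixed rank and truncation and polynomially bounded data and scale, Truncated CauchyNMF can be solved to near-global optimality even with unbounded factors. The exponents are large, and we do not propose the algorithms for practical use. We leave open unbounded tensor factors under truncated losses, and whether the dependence on $\alpha$ in Theorem 3 can be made polylogarithmic.

## Supplementary Material

Every finite family of vectors has a *spanner*: a linearly independent subfamily that represents each member with coefficients in $[-1,1]$. To obtain one, choose from the family a basis of its span with maximum volume, and apply Cramer's rule.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Remove the indices of a spanner of $(z_i^*)$, then those of a spanner of the remaining vectors, and so on. When all remaining vectors are zero, remove one index at a time. This gives non-empty layers $\Lambda_1,\Lambda_2,\dots$ of size at most $d$. Let $T_k$ be the union of the layers $\Lambda_s$ with $s\ge2^k$, and put $S_k=\{0\}\cup\{z_i^*:i\in T_k\}$. Then (L1) holds.

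If some $T_{k_a}$ is empty, then $m_{\mathbf k}=0$. Otherwise choose integers $s_a\in(2^{k_a-1},2^{k_a}]$, which can be done in at least $2^{|\mathbf k|-q}$ ways. Each vector of $S_{k_a}$ is a combination of the vectors of $\Lambda_{s_a}$ with coefficients in $[-1,1]$. By multilinearity,

$$m_{\mathbf k}\le d^q\max_{\mathbf i\in\Lambda_{s_1}\times\dots\times\Lambda_{s_q}}|\Phi(z^*_{\mathbf i})|,\qquad\text{so}\qquad g(m_{\mathbf k})\le C\sum_{\mathbf i\in\Lambda_{s_1}\times\dots\times\Lambda_{s_q}}g(\Phi(z^*_{\mathbf i})).$$

Sum over $\mathbf k$ and over the choices of the $s_a$. The products of layers are disjoint, so (5) gives (L2). ∎

*Lemma 2.* Extending the sum in (L2) to all of $\mathbb Z^q$ multiplies it by at most $2^q$. Hence, for every $\mathbf t\in\mathbb Z^q$,

$$\sum_{\mathbf k\ge0}2^{|\mathbf k|}g(m_{\mathbf k+\mathbf t})\le C2^{-|\mathbf t|}F_0. \tag{7}$$

If $\ell(i)=k$, then $i<2^{k+1}$ or $z_i^*\notin B_{k+1}$. Thus $|I_k|\le C2^k$, and (7) with $\mathbf t=(-u,\dots,-u)$ bounds $E$.

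Let $\kappa(i)$ be the largest $k\le K$ with $z_i^*\in B_k$. At most $C2^k$ indices have $\kappa(i)=k$. Call $i$ *exceptional* if $\ell(i)>\kappa(i)+u$. For exceptional $i$ choose $z_i'\in Z_i\cap B_{\ell(i)}$, and otherwise put $z_i'=z_i^*$. Then $z'$ is admissible. Also $z_i'\in B_{\kappa(i)}$ for all $i$, and $z_i'\in B_{\kappa(i)+u}$ for exceptional $i$.

Only tuples with an exceptional index change their cost. The new cost of such a tuple is at most $Cg(R_{\mathbf i})+Cg(\Phi(z'_{\mathbf i}))$. To sum the second terms, group the tuples by their values of $\kappa$ and by an exceptional position. Then (7), with shift $u$ in that position, bounds the sum by $C2^{-u}F_0$.

For the first terms, an exceptional index satisfies $i\ge2^{\kappa(i)+u}$. Since $(a_i)$ is non-increasing,

$$\sum_{i\text{ exceptional}}a_i\le C\sum_{0\le k\le K-u}2^ka_{2^{k+u}}\le C2^{-u}\sum_ia_i\le C2^{-u}F_0.\qquad∎$$

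### B. Proof of Lemma 3

*The code.* Let $\mathcal K_k$ be the symmetric convex hull of $S_k$ and the columns of $\zeta I$. We treat $k=K,\dots,0$ in turn, keeping the columns of $A$ in $\mathcal K_k$.

Suppose some $z\in\mathcal K_k$ has $\|A^{-1}z\|_\infty>4$. Put $c'=2A^{-1}z/\|A^{-1}z\|_\infty$, so that $Ac'\in\frac12\mathcal K_k$. Round $c'$ to a nearest $c\in d^{-1}\mathbb Z^d$. Then $\|c-c'\|_1\le\frac12$, so $Ac\in\mathcal K_k$. Perform the move $(a,c)$, where $|c_a'|=2$. When no such $z$ remains, write a separator.

All entries of $A$ stay in $[-N,N]$, so $|\det A|\le d!N^d$ and there are at most $L$ moves. For $k\le K$ we obtain

$$\mathcal K_k\subseteq A_k[-4,4]^d,\qquad S_k\subseteq B_k\subseteq4d\,\mathcal K_k. \tag{8}$$

This gives (L1).

Let $\mu_{\mathbf k}$ be the maximum of $|\Phi|$ on $\prod_aS_{k_a}$. By (8) and multilinearity,

$$m_{\mathbf k}\le(4d)^q\max\{\mu_{\mathbf k},\zeta d^qN^q\}=\max\{(4d)^q\mu_{\mathbf k},\tfrac12\}.$$

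Since $m_{\mathbf k}$ is an integer, $m_{\mathbf k}\le(4d)^q\mu_{\mathbf k}$. Lemma 1 now gives (L2).

*Menu sizes.* Let $i\in I_k$ and $\rho_k=|\det A_{k-u}/\det A_{k+v}|\ge1$. In the basis $A_{k-u}$, the vectors of $D_i$ and the columns of $A_{k+v}$ have coordinates at most $16d$ in absolute value, by (8). Cramer's rule gives $\|A_{k+v}^{-1}z\|_\infty\le d!(16d)^d\rho_k$ for $z\in D_i$. Hence

$$|M_i|\le\big(4\,d!\,(16d)^d\rho_k\big)^d.$$

Each move contributes a factor 2 to at most $u+v$ of the $\rho_k$. So $\prod_k\rho_k\le2^{L(u+v)}$, and (6) follows.

*Rounding.* Let $\tilde z_i$ be the menu representative of $z_i'$. The difference $\tilde z_i-z_i'$ is an integer vector in $A_{\ell(i)+v}(-1,1)^d$, so it lies in $B_{\ell(i)+v}$.

Change the arguments of $\Phi$ one at a time. For a tuple with levels $\mathbf k$, this gives

$$|\Phi(\tilde z_{\mathbf i})-\Phi(z'_{\mathbf i})|\le\sum_am_{\mathbf k+\mathbf t_a},$$

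where $\mathbf t_a$ equals $v$ in position $a$ and $-u$ elsewhere. By (7), the losses of these differences sum to at most $C2^{qu-v}F_0$. Now apply (1). ∎

### C. Proof of Lemma 4

Applying (1) in both directions gives

$$|g(R-\Delta)-g(R)|\le\theta g(R)+C_\theta g(\Delta). \tag{9}$$

Put $M=C_\theta E'$, and let $f_t'$ be $f_t$ clipped to $[-Mp_t,Mp_t]$. Then $|f_t-f_t'|\le\theta g(R_t)$ on $D$. These remainders contribute at most $2\theta\sum_tg(R_t)$ to the expectation.

Fix $\tau\in[-M,M)$. When $p_t>0$, the inequality $f_t'(z)/p_t>\tau$ is equivalent to $f_t(z)>\tau p_t$. It says that $\langle y_t,z\rangle$ lies outside an interval that depends only on $t$ and $\tau$. On $s$ indices, the number of patterns obtained by varying $z$ is therefore at most the number of faces of an arrangement of $2s$ hyperplanes in $\mathbb R^d$, which is at most $(4s+1)^d$.

By symmetrization and the maximal inequality for finitely many Rademacher sums, the empirical frequencies of these events deviate from their probabilities by at most $C\sqrt{\ln s/s}$, in expected maximum over $z$. Integrate over $\tau\in[-M,M)$. ∎

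### D. Proof of Theorem 1

*Accuracy of one step.* Consider the code of Lemma 3, with $z'$ from Lemma 2 and guesses taken from $\tilde z$. Put $f_{\mathbf i}(z)=g(R_{\mathbf i}-\Phi(z_{\mathbf i}))-g(R_{\mathbf i})$, and let $F^{\rm pr}$ be the sum of $f_{\mathbf i}$ over the proper tuples.

A colored cell is at most a $2/b$ fraction of its level. So in each product of levels, at most a $q^2/b$ fraction of the tuples is improper. Since $e_{\mathbf i}$ is constant on such a product, (9) gives, for every admissible $z$,

$$|F(z)-F_0-F^{\rm pr}(z)|\le\theta F_0+C_\theta q^2E/b. \tag{10}$$

Start at $\tilde z$ and replace its values by the computed ones, one color at a time. Suppose the seed entries for colors below $c$ are fixed. As a function of the variables of color $c$, the sum $F^{\rm pr}$ is a constant plus one term for each variable. In every tuple of that term, $\Phi$ is linear in the variable.

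Choose the entries $\xi_{c,a,j}$ independently and uniformly. The $s$ samples of each block are then independent and uniform, so Lemma 4 applies with $E'$ equal to the sum of $e_{\mathbf i}$ over the block. We only add expectations, so no independence between blocks is needed.

The estimated cost of a variable differs from the estimate of its term by a constant. Minimizing it loses at most twice the uniform estimation error. Fix seed entries for color $c$ whose total error is at most its expectation, and continue with the next color.

Over all colors, each tuple is counted at most $q$ times. Combining this with (10) and Lemmas 2 and 3, the final point $\hat z$ satisfies

$$F(\hat z)\le\mathrm{OPT}+CF_0\Big[2^{-u}+\theta+C_\theta2^{qu}\Big(2^{-v}+\frac1b+\sqrt{\frac{\ln s}s}\Big)\Big].$$

Choose $u$ and $\theta$ first, and then $v$, $b$ and $s$. This proves (4).

*Time of one step.* There are $(nN)^C$ codes and at most $n^{bqs}$ seeds. A seed selects at most $b^2qs$ variables in each level. By (6), there are at most $(nN)^{C(u+v+1)b^2qs}$ guesses. Each minimization scans at most $(2N+1)^r$ vectors.

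If $g(\lambda x)\le\lambda^pg(x)$ and $p,q$ are fixed, all constants $C$ in these bounds are polynomial in $r$, and $C_\theta$ is polynomial in $1/\theta$. The exponent is then polynomial in $r$ and $1/\varepsilon$.

*Iteration.* Compute $x^1,x^2,\dots$ from any feasible $x^0$, and stop when $F(x^{t+1})\ge F(x^t)/2$. Then (4) gives $F(x^{t+1})\le\mathrm{OPT}/(1-2\varepsilon)$.

If $x^t$ is not optimal, one of its integer predictions differs from that of an optimum, so $g(1)\le CF(x^t)$. All predictions are bounded by $N_1=r^qN^{q+1}$. Hence

$$F(x^0)\le C\big(\mathrm{OPT}+n^qg(2N_1)\big)\le(nN)^CF(x^t).$$

The cost halves in every round before the last, and the iteration stops one round after reaching an optimum. There are therefore $O(\log(nN))$ rounds. Rescale $\varepsilon$ to finish. ∎

### E. Proof of Theorem 2

By (1), changing every prediction by at most $\nu$ multiplies the cost by at most $1+\varepsilon$ and adds at most $C_\varepsilon Mg(\nu)$. The added term is any desired constant fraction of $\eta$ for some $\nu=(M\alpha/\eta)^{-O(1)}$. We rescale $\varepsilon$ at the end.

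(a) Round the factors toward zero to multiples of $1/S$. For a polynomially large integer $S$, this changes each prediction by at most $\nu$. Apply Theorem 1 with data $S^qV$ and scale $S^q$.

(b) A decomposition that is no worse than zero has cost at most $Mg(\alpha)$. By the growth assumption, its entries are bounded by some $\alpha'=(M\alpha)^{O(1)}$. By non-negativity, each rank-one term obeys the same bound. Rescale the $q$ vectors of each nonzero term to have equal maxima. All factor entries are then at most $\alpha'$, and (a) applies.

(c) Again we may assume that the entries of the decomposition are bounded by $\alpha'$. Take a spanner of the rows of each factor. This writes the decomposition as an $r\times\dots\times r$ core $G$ multiplied in each mode by a matrix with entries in $[-1,1]$. The core is a subtensor padded with zeros, so it has rank at most $r$ and entries bounded by $\alpha'$.

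Enumerate the bounded cores $\tilde G$ on the grid of mesh $1/S$. For each one, decide whether a tensor $G'$ of rank at most $r$ lies within entrywise distance $1/S$, and if so find its decomposition. This is a polynomial system of constant size and degree, so it is solvable in polynomial time [20, Ch. 13].

For each surviving $\tilde G$, apply Theorem 1 to the form $S\tilde G$, with the factor matrices on the grid in $[-1,1]$ scaled to integers. Then replace $\tilde G$ by $G'$, and return the best result. It has $r$ terms. For polynomially large $S$, both roundings change each prediction by at most $\nu$. ∎

### F. Proof of Theorem 3

In Steps 1–5, divide $V$ by $\gamma$ and write $g=g_\sigma$. Constants may depend on $\sigma$.

**Step 1: a finite set of values.** Put $U=\alpha^2+\sqrt\sigma$. The cost of an entry is a 1-Lipschitz function of $\min\{(WH)_{ij},U\}$. By continuity, it suffices to compete with positive factors. Round their entries down to powers of $1+\tau$. Each clipped prediction changes by at most $2\tau U$.

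Let $S$ be the least integer with $(1+\tau)^S\ge\max\{U,1/\tau\}$. For each component $a$, write $W_{ia}=(1+\tau)^{s_i}$ and $H_{aj}=(1+\tau)^{-t_j}$. Place all the integers $s_i,t_j$ on a line. Shorten to $S$ every longer gap between consecutive points, and translate the points into $[0,(m+n)S]$.

A product $W_{ia}H_{aj}$ is either unchanged, or at least $U$ both before and after, or at most $\tau$ both before and after. The total cost of the two modifications is at most $mn(2U+r)\tau$.

We may therefore restrict all factor entries to an explicit set of size $(mn\alpha/\eta)^{O(1)}$, at additive cost $\eta/4$. It remains to implement (4) for this finite problem, with $O(\varepsilon)$ in place of $\varepsilon$. Since every cost is at most $mn\ln(1+\sigma)$, performing $O(\log(2mn/\eta))$ such steps proves the first assertion. In Steps 2–5, OPT refers to the finite problem.

**Step 2: a ladder of simple sets.** Center at a feasible point and number all $m+n$ variables as in Section 3.1. Write $z_i=(w_i,w_i^0)$ for rows and $y_j=(h_j,-h_j^0)$ for columns, both of dimension $d=2r$. The change in the prediction is $\Delta_{ij}=\langle z_i,y_j\rangle$.

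Let $\mathcal Z$ and $\mathcal Y$ be the sets of all possible row and column vectors, with $0$ adjoined. Each set of a ladder splits into a row part and a column part, and we mark the latter by a prime. Write $m(B,B')$ for the maximum of $|\langle z,y\rangle|$ on $B\times B'$.

A subset of $\mathcal Z$ is *simple* if it equals $\mathcal Z\cap\{\sum_{a\le d}\lambda_ab_a:|\lambda_a|\le1\}$ for some $b_a\in\mathcal Z$. Define simple subsets of $\mathcal Y$ in the same way. There are polynomially many simple sets.

Take the ladder $(S_k,S_k')$ of Lemma 1, and put

$$\Gamma(B)=\sum_{l=0}^K2^lg(m(B,S_l')).$$

For $t\ge0$, let $B(t)$ be the simple set generated by a fixed spanner of $\{z\in\mathcal Z:\Gamma(\{z\})\le t\}$. It contains that set. Since $m(B(t),S_l')\le\sum_am(\{b_a\},S_l')$, we have $\Gamma(B(t))\le C_1t$ for a constant $C_1\ge2$. Consequently $B(t)\subseteq B(t')$ whenever $t'\ge C_1t$.

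Round $\Gamma(S_k)$ up to an integer power $t_k$ of $C_1$, leaving zero unchanged, and put $B_k=B(t_k)$. These sets are nested, contain $S_k$, and satisfy $\Gamma(B_k)\le C_1^2\Gamma(S_k)$. So $(B_k,S_k')$ fits. Repeating the construction for the columns, against $(B_k)$, gives a fitting ladder $(B_k,B_k')$ of simple sets.

**Step 3: candidates for each level.** Start from the admissible point of Lemma 2. For column level $l$, sample $s$ rows with probabilities proportional to $e_i=g(m_{(\ell(i)-u,\,l-u)})$. Give every column of this level an admissible value that minimizes the sampled cost with weights $1/e_i$, breaking ties by a fixed rule. If all $e_i$ vanish, all admissible values have the same cost and the sample is empty.

Fix, for each level, a sample whose total error is at most the expectation bounded in Lemma 4. Then update the row levels in the same way against the new columns. For suitable constants $u,\theta,s$, the result $\hat z$ is admissible and $F(\hat z)\le\mathrm{OPT}+\varepsilon F_0$.

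By nestedness, the set of rows of level at least $k$ is

$$U_k=\{\text{rows }i:\ i\ge2^k,\ Z_i\cap B_k\ne\emptyset\}.$$

Thus $U_k$, $U_{k+1}$ and the values of $\hat z$ on $U_k\setminus U_{k+1}$ are determined by a *record*. It consists of the three simple sets $B_k,B_{k+1},B_{k-u}$ and at most $s$ triples of a column index, a vector of $\mathcal Y$, and a number of the form $g(\langle z,y\rangle)$ with $z\in\mathcal Z$ and $y\in\mathcal Y$. Column records are analogous.

We list all the polynomially many records for each level. We discard those with $U_{k+1}\not\subseteq U_k$, those that leave a variable without a value, and those of level $0$ whose $U_0$ is not the full set. A sequence of records is *consistent* if consecutive levels on the same side agree on their shared set $U_k$. A full consistent sequence defines a feasible factorization, and $\hat z$ arises in this way.

**Step 4: an upper bound on the objective.** Let $\delta>0$ satisfy $2\delta^{1/4}<\min\{1,\sqrt\sigma\}$. Call $(k,l)\in\{0,\dots,K\}^2$ *large* if $m_{(k-u,l-u)}>\delta$. By (7),

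$$\sum_{(k,l)\text{ large}}2^{k+l}\le C4^uF_0/g(\delta). \tag{11}$$

Decreasing $k$ or $l$ preserves largeness. Hence the row levels $0,\dots,K$ can be interleaved with the column levels $K,\dots,0$ so that $(k,l)$ is large exactly when row level $k$ precedes column level $l$. The algorithm tries all of the at most $4^{K+1}$ interleavings.

Fix an even integer $\omega$. Two levels are *near* if their positions differ by at most $\omega$. Put $\Psi_{ij}=R_{ij}/(1+R_{ij}^2)$ if $R_{ij}^2<\sigma$, and $\Psi_{ij}=0$ otherwise. For a consistent sequence, define $\hat F$ by charging each entry as follows:

1. if its levels are near, its true cost;
2. otherwise, if its row level comes first, $\ln(1+\sigma)$;
3. otherwise, $g(R_{ij})-2\Psi_{ij}\Delta_{ij}+\Delta_{ij}^2$.

The third charge is the additive half-quadratic bound [18]. It is at least the true cost. For $R_{ij}^2<\sigma$ this holds because the second derivative of $\ln(1+x^2)$ is at most 2, and otherwise because $g(R_{ij})$ is the maximum of $g$. Thus $F\le\hat F$ always.

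Taking $\Delta_{ij}=\Psi_{ij}$ in this bound shows that $\Psi_{ij}^2\le g(R_{ij})$. So $\|\Psi\|_F^2\le F_0$, and the third charge equals $(\Psi_{ij}-\Delta_{ij})^2$ plus a non-negative constant.

Now consider $\hat z$ and the correct interleaving. For a pair $(k,l)$ of type 2, at least $\omega$ levels lie between the two positions. Hence $(k+\omega/2,l)$ or $(k,l+\omega/2)$ is large. By (11) and Lemma 2, the total type 2 charge is at most $C2^{-\omega/2}4^uF_0/g(\delta)$.

An entry of type 3 has $|\Delta|\le\delta$. We use $g(x)\ge x^2/2$ for $|x|\le\min\{1,\sqrt\sigma\}$.

- If $|R|\le\delta^{1/4}$, the bound $g''(x)\ge2-6x^2$ shows that the overcharge is at most $12\sqrt\delta\,\Delta^2\le24\sqrt\delta\,g(\Delta)$.
- Otherwise, since $g$ is 1-Lipschitz and $|\Psi_{ij}|\le\frac12$, the overcharge is at most $3\delta\le6\sqrt\delta\,g(R)$.

The total type 3 overcharge is at most $24\sqrt\delta(F_0+E)$. Choosing the constant $\delta$, and then $\omega$, gives

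$$\hat F(\hat z)\le\mathrm{OPT}+2\varepsilon F_0. \tag{12}$$

**Step 5: dynamic programming.** Put $\bar h=\lceil\log_2(2K+2)\rceil$ and $\nu=\varepsilon/(C_2\bar h)\le\frac12$, for a sufficiently large constant $C_2$. In round $h=0,\dots,\bar h$, partition the positions into consecutive intervals of length $2^h$, the last possibly shorter.

A *partial solution* is a consistent sequence of records on one interval. Its first and last $\omega$ positions form its *border*, and the others form its *interior*. We assign it a *signature* with three parts.

The first part lists the border records. If the row levels of the interval are $k_1,\dots,k_2$, it also lists $U_{k_1}$ and $U_{k_2+1}$, and likewise for the columns. This determines the sets $I^\circ$ and $J^\circ$ of interior rows and columns.

The second part summarizes the matrix $Y$ whose rows are the $y_j$ with $j\in J^\circ$. Write $Y=\Lambda B$, where the rows of $B$ are a spanner of the rows of $Y$. The entries of $\Lambda$ lie in $[-1,1]$, and $\Lambda^T\Lambda\succeq I$. Round the entries of $\Lambda^T\Lambda$ to nearest multiples of $\nu/d$, obtaining a symmetric matrix $\Sigma$. Put $Q=\Lambda\Sigma^{-1/2}$. Then

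$$Y=Q\Sigma^{1/2}B,\qquad\|Q^TQ-I\|_2\le\nu .$$

Let $\Pi$ contain the top $t=\lceil\nu^{-2}\rceil$ right singular vectors of $\Psi_{\cdot J^\circ}$, or all of them if there are fewer. The signature stores $B$, $\Sigma$, and $\Pi^TQ$ rounded to multiples of $\nu/\sqrt{td}$. If $Y$ is empty or zero, it stores that fact.

The third part is the same summary for the interior rows, using $\Psi^T$.

There are polynomially many signatures. This is clear for the first part, for $B$ and for $\Sigma$. The rounded matrix $\Pi^TQ$ has $\exp(O(\bar h^3))$ possible values, which is polynomial because $\bar h$ is of order $\log\log(m+n)$.

Suppose $Y$ and $Y'$ come from partial solutions with equal signatures. Then $\|\Pi^T(Q-Q')\|_F\le\nu$, and the omitted singular values are at most $\nu\|\Psi_{\cdot J^\circ}\|_F$. Hence

$$\|\Psi_{\cdot J^\circ}(Q-Q')\|_F\le C\nu\|\Psi_{\cdot J^\circ}\|_F .$$

Take any set $I$ of rows, with any matrix $Z$ of values, and put $G=ZB^T\Sigma^{1/2}$. Then $ZY^T=GQ^T$ and $ZY'^T=GQ'^T$. The squared norms of these two matrices differ by at most $2\nu\|G\|_F^2$. Their inner products with $\Psi_{IJ^\circ}$ differ by at most $C\nu\|\Psi_{\cdot J^\circ}\|_F\|G\|_F$. Finally,

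$$\|G\|_F^2\le2\|ZY^T\|_F^2\le4\|\Psi_{IJ^\circ}-ZY^T\|_F^2+4\|\Psi_{\cdot J^\circ}\|_F^2 .$$

Together these give

$$\|\Psi_{IJ^\circ}-ZY'^T\|_F^2\le(1+C\nu)\|\Psi_{IJ^\circ}-ZY^T\|_F^2+C\nu\|\Psi_{\cdot J^\circ}\|_F^2. \tag{13}$$

The transposed inequality holds for interior rows.

> **Algorithm 2: Merging the levels for one interleaving**
>
> 1. In round $0$, keep all records.
> 2. In each later round and for each interval, form all consistent concatenations of the partial solutions kept on its at most two subintervals.
> 3. For each signature, keep one concatenation of least *internal charge*. This is the part of $\hat F$ from entries whose row and column both belong to the interval.
> 4. Return the full sequence of least $\hat F$.

The algorithm runs in polynomial time. To bound its error, take a full consistent sequence whose pieces were all kept in round $h-1$. On every interval of round $h$, replace its piece by the kept piece with the same signature. Consistency is preserved, and the internal charges do not increase.

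Consider the entries whose row and column belong to different intervals. If both belong to borders, the charge is unchanged. Otherwise the levels are not near, and the type depends only on the order of the two intervals. So all these entries keep their types, and only type 3 charges can change.

To bound that change, first replace the interior columns. For each interval, apply (13) with $I$ equal to the set of rows in later intervals. The sets $J^\circ$ are disjoint, so the error terms add. Then replace the interior rows, using the transposed inequality. Since $\|\Psi\|_F^2\le F_0$, the round multiplies $\hat F+F_0$ by at most $1+C\nu$.

Start from $\hat z$. By (12) and the choice of $\nu$, the output after $\bar h$ rounds satisfies $F\le\hat F\le\mathrm{OPT}+O(\varepsilon)F_0$. Taking the best of the starting point and the outputs for all interleavings implements (4).

**Step 6: integer data.** Return to the unscaled integer matrix $V$. Let $\tau^*$ be the infimum of $\max_{ij}|(V-WH)_{ij}|$ over $W,H\ge0$. Balancing the rank-one terms as in Supplement E shows that the infimum is attained. So $\tau^*>0$ when there is no exact factorization.

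Let $\mathcal A$ be the set of $\tau\ge0$ for which there are a list $T$ of $r$ row indices and a matrix $B\in\mathbb R_+^{r\times r}$ such that:

- for each $j$, some $h\ge0$ has $\|V_{Tj}-Bh\|_\infty\le\tau$;
- for each $i$, some $\lambda\in[-1,1]^r$ has $\lambda B\ge0$ and $\|V_{i\cdot}-\lambda V_{T\cdot}\|_\infty\le(r+1)\tau$.

A factorization with maximum error $\tau$ gives $\tau\in\mathcal A$: take a spanner of the rows of $W$, padded to length $r$. Conversely, $\tau\in\mathcal A$ gives a factorization with rows $\lambda B$, columns $h$ and maximum error at most $(2r+1)\tau$. Thus $0<\inf\mathcal A\le\tau^*$.

We use quantifier elimination in the following form [20, Ch. 14]. For a bounded number of variables and bounded degree, it produces polynomially many polynomials of bounded degree. Their coefficient length is at most linear in the input coefficient length plus the logarithm of the number of input polynomials.

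Eliminate each $h$ and each $\lambda$ separately, and then $B$. This describes $\mathcal A$ by signs of univariate integer polynomials with coefficients at most $(mn\alpha)^C$ in absolute value. The number $\inf\mathcal A$ is a nonzero root of one of them, so $\tau^*\ge(mn\alpha)^{-C}$. Hence $\mathrm{OPT}\ge g_\sigma(\tau^*/\gamma)\ge(mn\alpha)^{-C}$. Take $\eta=\varepsilon(mn\alpha)^{-C}$ and rescale $\varepsilon$. ∎

### G. Proof of Theorem 4

We reduce from Max-Cut, which is NP-hard to approximate within any ratio above $16/17$ [19]. Take a graph with $M$ edges and no isolated vertices. Since $g$ is not regular, there is a fixed $\theta>0$ for which (1) fails with every constant. So there are $a\ge0$ and $b>0$, depending only on $M$, with

$$\Lambda:=g(a+b)-g(a)>\theta g(a)+2M^2g(b).$$

Index the rows by vertices and the columns by edges, and set $\gamma=1/b$. For an arbitrarily oriented edge $j=(i,i')$, put $V_{ij}=1+a/b$ and $V_{i'j}=-a/b$. All other entries are zero. There are at most $2M^2$ entries in total.

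Each row and each column chooses one of two labels. The prediction is 1 for equal labels and 0 otherwise. The entry $(i,j)$ asks for equal labels, and $(i',j)$ asks for different labels. Each costs $g(a)$ when its request is met and $g(a+b)$ otherwise. Every other entry costs at most $g(b)$. If $U$ requests are violated, then

$$F/\Lambda=c_0+U+\rho,\qquad c_0=2Mg(a)/\Lambda\le2M/\theta,\qquad0\le\rho\le1 .$$

For given row labels, the minimum of $U$ is the number of uncut edges. A $(1+\varepsilon)$-approximation therefore gives a cut within $1+\varepsilon(2M/\theta+M+1)$ edges of the maximum. The maximum is at least $M/2$. For a small constant $\varepsilon$ and large $M$, this is a $0.99$-approximation.

It remains to answer the sign queries with short advice. Every entry cost is one of $0$, $g(a)$, $g(b)$ and $g(a+b)$. In time $T$, the algorithm can only query linear forms in these three numbers with $O(T)$-bit coefficients. For every such form, impose the condition $\ge1$, $=0$ or $\le-1$ according to its true sign. A large multiple of the true triple satisfies this finite system. By Cramer's rule, it also has a rational solution with $O(T)$ bits. That solution depends only on $M$ and answers all queries correctly. A polynomial-time $(1+\varepsilon)$-approximation would thus imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
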